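# Output-Feedback Stabilization of Slowly Switched Discrete-Time Linear Systems: When memory is not needed

Claude

*Autonomous unpublished manuscript*

**Abstract.** Memory is known to add nothing to the state-feedback stabilization of switched linear systems. With output feedback one expects the opposite, since both the state and the mode are hidden. We show that, in discrete time and under sufficiently slow switching among finitely many modes, memory can be discarded except in one explicitly described case. A static, time-invariant, mode-independent Borel output feedback that is exponentially stabilizing for some dwell time exists if and only if two conditions hold. Every mode must be stabilizable and detectable, and no mode may have a nonzero transfer matrix that vanishes at $z=0$ while the product of its poles has modulus at least one. We also determine the infimal decay rate. No genericity is assumed, and one input and one output are allowed. Our feedback is piecewise affine and robust to disturbances, but it is discontinuous and its overshoot may be large. When only the second condition fails, one scalar of memory suffices.

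## 1. Introduction

A controller for a switched system may lack two pieces of information: part of the state, and the active mode. The usual remedies are observers for the first and supervisors for the second (Morse, 1996). Both store the past.

When the state is measured, Alves Lima et al. (2026) proved that storing the past does not help to stabilize a discrete-time switched linear system under arbitrary switching. See also the convex characterization in Alves Lima et al. (2025). Their argument uses a value function of the state, and they list output feedback as a direction for future work.

For output feedback, even a single mode is difficult. Deciding whether a stabilizing *linear* static gain exists is strongly NP-hard (Ahmadi et al., 2026). The analogous problem for several plants was already known to be NP-hard (Blondel and Tsitsiklis, 1997). *Time-varying* gains are more powerful (Aeyels and Willems, 1992; Brockett, 1999; Leonov, 2002). In particular, Artstein and Weiss (2005) characterized the minimal single-input single-output plants whose state such gains can drive to zero. These controllers need a clock, which is itself a memory.

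Several plants can be stabilized simultaneously by periodic dynamic controllers (Khargonekar et al., 1985). Nonlinear state feedbacks for this purpose were studied in continuous time by Ho-Mock-Qai and Dayawansa (1999). Recent results stress the benefit of memory. It enlarges the families that linear state feedback can stabilize (Zeng et al., 2026), and general compact sets of plants require controllers that are both nonlinear and dynamic (Shakouri et al., 2026). We consider finitely many modes and ask:

*If a linear system can be stabilized, under slow switching, from the whole history of its outputs and modes, can it be stabilized by a fixed function of the current output alone?*

We prove that it can, unless a volume obstruction excludes every memoryless Borel law, even one that knows the time and the mode. The criterion is necessary and sufficient, and for rational data it can be checked in polynomial time. With one mode, it settles the existence of nonlinear static Borel output feedbacks that exponentially stabilize a discrete-time linear plant. To our knowledge, this case is already new.

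The construction uses the plant as the memory of the controller. A high-gain logarithmic quantizer first drives the state, in relative terms, onto one of finitely many growing orbits. On these orbits, one scalar measurement reveals both the mode and the state. The feedback is then modified on narrow output windows so as to move the state to a decaying orbit and keep it there. The main difficulty is to exclude trajectories that hit the windows by accident forever.

Three ingredients have well-known precedents: signalling through the plant (Witsenhausen, 1968), logarithmic quantization (Elia and Mitter, 2001), and acting only near selected orbits (Ott et al., 1990).

### 1.1 Organization and notation

Section 2 defines the stabilizability notions. Section 3 contains the main theorem, its proof and its consequences. Section 4 concludes.

**Notation.** The Euclidean norm is $\|\cdot\|$, and $S$ is the shift, $(S\xi)_t=\xi_{t+1}$. The *relative distance* from $x$ to $x^*\neq0$ is $\|x-x^*\|/\|x^*\|$. For $\varphi:\mathbb R\to\mathbb R$, we write $\bar\varphi$ for the set-valued map whose graph is the closure of the graph of $\varphi$. We call $\varphi$ *self-similar* if it is odd and, for some $\Theta>1$, satisfies $\varphi(\Theta y)=\Theta\varphi(y)$ and has finitely many affine pieces on $[1,\Theta]$.

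## 2. Preliminaries

### 2.1 Definitions and stabilizability notions

Given a finite alphabet $\Sigma$, consider
$$
x(k+1)=A_{\sigma(k)}x(k)+B_{\sigma(k)}u(k),\qquad y(k)=C_{\sigma(k)}x(k), \tag{1}
$$
with real matrices of any compatible sizes. A signal $\sigma:\mathbb N\to\Sigma$ has *dwell time* $\tau$ if its switching instants are at least $\tau$ apart. Constant signals have every dwell time.

**Definition 1.** A controller *achieves the rate* $\gamma\in(0,1)$ if there are $M$ and $\tau$ such that the closed loop satisfies $\|x(k)\|\le M\gamma^k\|x(0)\|$ for all $x(0)$, all $k$, and all $\sigma$ with dwell time $\tau$.

**Definition 2.** System (1) is said to be:

1. *mode-independent output-feedback stabilizable* (IOFS) if some rate is achieved by $u(k)=\Phi(y(k))$, with $\Phi$ Borel;
2. *mode-dependent output-feedback stabilizable* (DOFS) if some rate is achieved by $u(k)=\Phi(k,\sigma(k),y(k))$, with $\Phi$ Borel;
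3. *output-feedback stabilizable with memory* (OFS$_m$) if some rate is achieved by $u(k)=\Psi(y(k),\dots,y(0);\sigma(k),\dots,\sigma(0))$, with $\Psi$ arbitrary.

Clearly IOFS $\Rightarrow$ DOFS $\Rightarrow$ OFS$_m$.

**Definition 3.** Let $G$ be a strictly proper transfer matrix with a minimal realization $(A,B,C)$ of order $n$. Set
$$
\delta(G)=\begin{cases}|\det A|^{1/n}&\text{if }G\not\equiv0\text{ and }G(0)=0,\\ 0&\text{otherwise.}\end{cases}
$$
Here $G(0)=0$ means that $A$ is invertible and $CA^{-1}B=0$.

For $i\in\Sigma$, let $\delta_i=\delta\big(C_i(zI-A_i)^{-1}B_i\big)$. Let $\mu_i$ be the largest modulus of an uncontrollable or unobservable eigenvalue of mode $i$, or $0$ if there is none. Finally, set
$$
\rho_\star=\max_{i\in\Sigma}\max\{\mu_i,\delta_i\}.
$$

**Remark 1.** The condition $\mu_i<1$ says that mode $i$ is stabilizable and detectable. The number $\delta_i$ vanishes for generic data. An obstructed example is $G(z)=z/(z^2-4)$, for which $\delta=2$. Testing $\rho_\star<1$ requires only Kalman decompositions, Schur stability tests and elementary linear algebra.

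## 3. Main result

**Theorem 1.** *Consider system (1) with $\Sigma$ finite.*

**(A)** *The following are equivalent:*

- *the system is IOFS;*
- *the system is DOFS;*
- *the system is OFS$_m$ and $\delta_i<1$ for every $i\in\Sigma$;*
- *$\rho_\star<1$.*

**(B)** *No controller as in items 1 or 2 of Definition 2 achieves a rate $\gamma<\rho_\star$. Every rate $\gamma\in(\rho_\star,1)$ is achieved by a feedback*
$$
\Phi(y)=K_0y+K_1\varphi(K_2y), \tag{2}
$$
*where $K_0$ is a matrix, $K_1$ a column, $K_2$ a row, and $\varphi$ is self-similar.*

The core of the proof is the following scalar statement, established in Sections 3.2–3.6.

**Proposition 1.** *Let $\mathcal P$ be a finite set of nonzero strictly proper real rational functions, and let $\delta(g)<\gamma_g<1$ for $g\in\mathcal P$. There is a self-similar $\varphi$ such that, for each $g\in\mathcal P$ with minimal realization $(A,B,C)$, all solutions of*
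$$
x_{t+1}\in Ax_t+B\bar\varphi(Cx_t)
$$
*satisfy $\|x_t\|\le M\gamma_g^t\|x_0\|$, with $M$ independent of the solution.*

### 3.1 Proof of Theorem 1 from Proposition 1

*Necessity.* Suppose that a controller achieves the rate $\gamma$, and take $\sigma\equiv i$. The state modulo the reachable subspace is unaffected by the input. An unobservable initial state produces the same inputs as the zero state, so it evolves by $A_i$. Hence $\mu_i\le\gamma$, even for controllers with memory.

Now let the controller be as in item 2 of Definition 2, and suppose $\delta_i>0$. Restrict the closed loop to the reachable subspace and factor out its unobservable part. This gives a closed loop with rate $\gamma$ for a minimal realization $(A,B,C)$ of order $n$. Its transition maps are
$$
x\mapsto A\big(x+A^{-1}B\,\Phi(k,i,Cx)\big).
$$
Since $CA^{-1}B=0$, the inner map translates each fibre of $C$ within itself. It is therefore a bijection, and it preserves Lebesgue measure by Fubini's theorem. Comparing the volume of the image of the unit ball with the decay estimate gives $|\det A|^k\le(M'\gamma^k)^n$ for all $k$. Thus $\delta_i\le\gamma$.

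*Sufficiency.* Fix $\rho_\star<\gamma_0<\gamma_1<\gamma_2<\gamma<1$. Consider the minimal part $(A,B,C)$ of a mode with transfer matrix $G\not\equiv0$.

For almost every $K_0$, the matrix $A'=A+BK_0C$ has distinct nonzero eigenvalues (Davison and Wang, 1973). By the eigenvector test, $(A',BK_1,K_2C)$ is then minimal for almost all $K_1,K_2$. Its transfer function is $g=K_2G'K_1$, where $G'=(I-GK_0)^{-1}G$.

We have $G'(0)=0$ if and only if $G(0)=0$, and in that case
$$
\det A'=\det A\,\det(I+K_0CA^{-1}B)=\det A.
$$
Hence $\delta(g)=\delta(G)$ for almost all choices. Choose $K_0,K_1,K_2$ that work for all modes, and apply Proposition 1 with every $\gamma_g=\gamma_0$.

We claim that, under (2), with a disturbance $d$ added to the state equation and a disturbance $e$ added to the output, each minimal part satisfies
$$
\|x(k)\|\le M\gamma_1^k\|x(0)\|+M\sum_{j<k}\gamma_1^{k-1-j}\big(\|d(j)\|+\|e(j)\|\big). \tag{3}
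$$
Choose $T$ such that nonzero undisturbed solutions of the inclusion satisfy $\|x(T)\|<\gamma_1^T\|x(0)\|$. The map $\bar\varphi$ has closed graph and linear growth. By compactness of $\{1\le\|x(0)\|\le\Theta\}$ and self-similarity, the inequality persists when the disturbances on $[0,T)$ are at most $\varepsilon\|x(0)\|$, for some $\varepsilon>0$. For larger disturbances, linear growth bounds $\|x(T)\|$ by a constant times their size. Iterating over blocks of length $T$ gives (3).

In the Kalman decomposition of a mode, the unreachable part acts on the minimal part as a disturbance. Both then drive the reachable unobservable part. The two non-minimal parts have spectral radius at most $\mu_i$. Hence each full mode, including those with $G\equiv0$, satisfies (3) with $\gamma_2$ in place of $\gamma_1$ and a common $M\ge1$.

The controller is static, so this estimate can be restarted at each switch. If $M\gamma_2^\tau\le\gamma^\tau$, the switched closed loop with dwell time $\tau$ satisfies (3) with rate $\gamma$ and constant $M^2$. This proves (B). Together with the necessity part, it proves (A). $\square$

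### 3.2 Normalization and choice of parameters

Write $g=b/a^\circ$, with $a^\circ,b$ coprime and $a^\circ$ monic of degree $n$. We use the minimal realization with input $a^\circ(S)\xi$, output $b(S)\xi$ and state $x_t=(\xi_t,\dots,\xi_{t+n-1})$. Two reductions are available.

- If $g(z)=g'(z^d)$ with $d\ge2$, the closed loop consists of $d$ interleaved closed loops for $g'$, and $\delta(g')=\delta(g)^d$. We replace $(g,\gamma_g)$ by $(g',\gamma_g^d)$. Thus we may assume that every $g$ is *primitive*: $g(\zeta z)\not\equiv g(z)$ for every root of unity $\zeta\ne1$.
- For odd $\varphi$, multiplying all signals by $(-1)^t$ exchanges the closed loops for $g(z)$ and $g(-z)$. If both occur, we keep one of them, with the smaller rate. Repeated plants are merged in the same way.

Let $F_0$ be the field generated by the coefficients of all the polynomials $a^\circ$ and $b$. Fix a real $\kappa$ transcendental over $F_0$. We seek $\varphi(y)=\kappa y+\psi(y)$, and from now on $u$ denotes the part $\psi(y)$ of the input. With $a=a^\circ-\kappa b$, the plant becomes
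$$
u=a(S)\xi,\qquad y=b(S)\xi,\qquad \hat g:=\frac ba=\frac1{f-\kappa},\qquad f:=\frac1g .
$$
Let $(A,B,C)$ be its matrices, and write $a_i,b_i$ for the coefficients of $a,b$. Note that $a_0\neq0$. Define $r\ge1$, $s\ge0$ and $h_j$ by
$$
b(z)=b_sz^s+\dots+b_{n-r}z^{n-r},\quad b_sb_{n-r}\ne0,\qquad \hat g(z)=\sum_{j\ge r}h_jz^{-j},\qquad h:=h_r .
$$
All these objects depend on the plant. If $s\ge1$, reversing time turns trajectories into trajectories of the strictly proper *reversed plant* $\hat g(1/z)$. Its relative degree is $s$, and its state matrix is similar to $A^{-1}$.

Choose a real $Q$, transcendental over $F_0(\kappa)$, so large that the following hold for every plant.

- **(Q1)** $Q$ exceeds the spectral radius of $A$, $\ \sum_{j\ge1}|h_{r+j}|Q^{-j}\le|h|/4$, and $4/\sqrt Q<|h|<\sqrt Q/2$. The same holds for the reversed plant if $s\ge1$.
- **(Q2)** $c_0Q\ge\sum_i|b_i|$, where $2c_0$ is the least nonzero modulus of a sum $\sum_i\epsilon_ib_i$ with $\epsilon_i\in\{0,\pm1\}$.
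- **(Q3)** For some positive integer $m_g$, the number $\lambda=Q^{-1/m_g}$ satisfies $\delta(g)<\lambda<\gamma_g$.

Let $F$ be the algebraic closure of $F_0(Q)$ in $\mathbb C$. It is countable and closed under conjugation. It contains
$$
\Gamma=\{\omega Q^e:\ \omega\text{ a root of unity},\ e\in\mathbb Q\}.
$$

**Lemma 1.**

(a) *The numbers $1/(\beta-\kappa)$, $\beta\in F$, are linearly independent over $F$.*

(b) *No eigenvalue of $A$ lies in $F$. If $x\ne0$, then $CA^tx=0$ for only finitely many $t\in\mathbb Z$.*

(c) *Let $g,g'\in\mathcal P$ and $z,z'\in\Gamma$, with $|z|\ne1$. Then $g(z)\notin\{0,\infty\}$, and $g(z)=g'(z')$ implies $g=g'$ and $z=z'$.*

*Proof.* Since $\kappa$ is transcendental over $F$, (a) is the uniqueness of partial fractions.

A root of $a^\circ-\kappa b$ lying in $F$ would be a common root of $a^\circ$ and $b$. Hence every eigenvalue $z$ is transcendental over $F$, and $g(z)=1/\kappa$. If $\zeta z$ were also an eigenvalue, with $\zeta\ne1$ a root of unity, then $g(\zeta\,\cdot)\equiv g$, contrary to primitivity. Now (b) follows from observability and the Skolem–Mahler–Lech theorem. That theorem says that a nonzero linear recurrence sequence has finitely many zeros if its characteristic roots are nonzero and no quotient of two distinct ones is a root of unity (Everest et al., 2003, Chapter 2).

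In (c), $g(z)$ is transcendental over $F_0$. This gives the first assertion, and shows that $g(z)=g'(z')$ forces $|z'|\ne1$. Write $z=\omega X^i$ and $z'=\omega'X^j$, where $X\neq1$ is a rational power of $Q$ and $i>0$, $j\neq0$ are coprime integers. Then $g(\omega X^i)=g'(\omega'X^j)$ holds identically in $X$. Multiplying $X$ by $i$-th and $|j|$-th roots of unity and using primitivity gives $i=|j|=1$. Put $\zeta=\omega/\omega'^{\,j}$, so that $g'(X)\equiv g(\zeta X^{j})$.

If $j=-1$, then $g(0)=g'(0)=0$ and $\delta(g)\delta(g')=1$, which is impossible. If $j=1$, conjugation gives $g(\zeta X)\equiv g(\bar\zeta X)$, so $\zeta^2=1$. Our reductions exclude $\zeta=-1$. Thus $\zeta=1$, which is the claim. $\square$

We shall also use the following observation. If $u_t=\beta y_t$, then $x_{t+1}=(A+\beta BC)x_t$, and this matrix has determinant $\pm(a_0-\beta b_0)$. So, if $\beta$ stays in a compact set on which $a_0-\beta b_0\ne0$, there is $c_1\geq1$ with
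$$
\|x_t\|/c_1\le\|x_{t+1}\|\le c_1\|x_t\|. \tag{4}
$$

### 3.3 Periodic gains

The case $b_0\ne0$ of the next lemma follows from Artstein and Weiss (2005). For $b_0=0$ we use the classical device of sending a fast direction into a slow one, due to Millionshchikov and Mañé (see Bochi and Viana, 2005).

**Lemma 2.** *There are $T\geq1$ and gains $\beta_0,\dots,\beta_{T-1}$ such that $(A+\beta_{T-1}BC)\cdots(A+\beta_0BC)$ has spectral radius less than $\lambda^T$.*

*Proof.* We first show that such products can send any $x'\ne0$ to any $x''\ne0$. Let $\xi',\xi''$ be the zero-input sequences with these states at time $0$. By Lemma 1(b), their outputs are nonzero for $|t|\ge J$, for some $J$. Concatenate $\xi'_0,\dots,\xi'_{J+n}$, then $n$ free numbers, then $\xi''_{-J},\dots,\xi''_{n-1}$.

Each pair $(y_t,u_t)$ is computed from a block of $n+1$ consecutive entries. If the block contains no free number, then $u_t=0$. Otherwise, $y_t$ either depends on a free number or equals one of the nonzero outputs just mentioned. A generic choice therefore gives $y_t\ne0$ whenever $u_t\ne0$, and the gains $u_t/y_t$ realize the trajectory.

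If $b_0\ne0$, the gain $a_0/b_0$ gives a singular matrix. Any nonzero vector can thus be sent to zero. Doing so at most $n$ times produces the zero product.

If $b_0=0$, every factor has determinant of modulus $\delta^n$, where $\delta=\delta(g)$. For a product $W$ of $T$ factors with eigenvalues $|z_1|\ge\dots\ge|z_n|$, put
$$
\chi_i=\tfrac1T\log|z_i|-\log\delta,\qquad \ell_p=\chi_1+\dots+\chi_p\ge0,\qquad \ell(W)=\textstyle\sum_p\ell_p .
$$
It suffices to show that $\ell_*:=\inf_W\ell(W)$ is zero. Suppose $\ell_*>0$. Since $\sum_i\chi_i=0$, each $W$ has a gap $\Delta=\chi_p-\chi_{p+1}\ge\ell_*/n^3$.

Choose a product $X$ that sends a nonzero vector of the spectral subspace of $z_1,\dots,z_p$ into the complementary spectral subspace. The rank-one dominant spectral projector $\Pi$ of $\wedge^pW$ then satisfies $\Pi(\wedge^pX)\Pi=0$. Bounding the spectral radii of all exterior powers by their norms, we obtain
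$$
\limsup_{j\to\infty}\ell(W^jXW^j)\le\ell(W)-\Delta/2 .
$$
This is a contradiction when $\ell(W)$ is close to $\ell_*$. $\square$

We extend $(\beta_t)$ periodically to $t\in\mathbb Z$.

### 3.4 The high-gain quantizer

Fix $\theta\in[\sqrt Q,2\sqrt Q]$ outside $F(\kappa)$. Let $q$ be the odd function with $q(y)=Q^l$ for $\theta Q^{l-1}\le y<\theta Q^l$, $l\in\mathbb Z$. It is nondecreasing, it commutes with multiplication by $Q$, and $|y|/Q\le|q(y)|\le Q|y|$. By (Q1),
$$
\bar q(h'v)=\{v\}\quad\text{for } v\in\pm Q^{\mathbb Z}\cup\{0\},\quad |h|/2\le h'\le2|h| . \tag{5}
$$
Let $\Lambda=Q^L$, where $L$ is a large multiple of all the integers $r$ and all the positive integers $s$. Let $\mathcal D\subset\mathbb R^2$ be the graph of $\Lambda\bar q$.

From now on, trajectories have nonzero states. A trajectory is *in* a subset of $\mathbb R^2$ if all its pairs $(y_t,u_t)$ belong to that subset. For large $L$, (4) holds in $\mathcal D$. A bi-infinite trajectory in $\mathcal D$ is called

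- a *rising orbit* if $x_{t+2r}=\Lambda^2x_t$ for all $t$;
- a *falling orbit* if $s\ge1$ and $x_{t+2s}=\Lambda^{-2}x_t$ for all $t$.

**Lemma 3.** *For $L$ large enough, the following hold.*

(a) *The outputs of rising and falling orbits are nonzero elements of $F(\kappa)$. Among all such orbits of all plants in $\mathcal P$, the single number $y_0$ determines the plant and the orbit.*

(b) *There are finitely many such orbits up to time shift.*

(c) *Every bi-infinite trajectory in $\mathcal D$ converges, in relative distance, to a rising orbit as $t\to+\infty$ or to a falling orbit as $t\to-\infty$.*

*Proof.* (a) On such an orbit, $\xi$ is a finite combination of exponentials $z^t$ with $z\in\Gamma$ and $|z|\ne1$. The inputs lie in $F$, so $u_t=\sum_zc_zz^t$ with $c_z\in F$ not all zero. Then
$$
\xi_t=\sum_z\frac{c_zz^t}{a(z)}\in F(\kappa),\qquad y_0=\sum_z\frac{c_z}{f(z)-\kappa}.
$$
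The claim follows from Lemma 1(a) and (c).

(b) By (a), the outputs of a rising orbit avoid $0$ and the thresholds $\pm\theta Q^l$. They do so with a uniform relative margin, because the orbit is periodic up to scaling. The orbit grows at the rate $R:=\Lambda^{1/r}\ge Q$, which exceeds the spectral radius of $A$. Hence a trajectory in $\mathcal D$ that starts close enough uses the same inputs forever, and its relative distance to the orbit decays geometrically.

In particular, the rising orbits with $1\le\|x_0\|\le Q$ form a compact set of isolated points, so there are finitely many. Scaling by $\Lambda^2$ is a time shift, and (b) follows for rising orbits. For falling orbits, reverse time.

(c) We proceed in three steps.

*Step 1: for $L$ large, no trajectory in $\mathcal D$ has $|u_0|=1$ and $|u_t|\le2Q^{|t|}$ for all $t\ge-s$.*

Write $u=\sum_lQ^lP^l$, where the sequences $P^l$ take values in $\{0,\pm1\}$ and have disjoint supports. If $l$ is the largest level with $(b(S)P^l)_t\ne0$, then (Q2) gives $|(b(S)u)_t|\ge c_0Q^l$. Since $a(S)y=b(S)u$, for every $l$ we have
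$$
|(a(S)y)_t|<c_0Q^l\ \Longrightarrow\ (b(S)P^{l})_t=0 . \tag{6}
$$

Suppose such a trajectory exists, and fix a large $T$. We have $|y_t|\le Q|u_t|/\Lambda$. So, for $\Lambda$ large in terms of $T$, (6) gives $(b(S)P^l)_t=0$ for all $l\ge0$ and $-s\le t\le T$. The recurrence defined by $b(z)/z^s$ is invertible, and $P^l$ takes at most three values. Hence, for $l\geq0$, each $P^l$ agrees on $[0,T]$ with a periodic solution of that recurrence, of period at most $3^n$.

Every level $l\ge0$ occurring in $[0,T]$ therefore occurs in $[0,3^n]$. It follows that $|u_t|\le2Q^{3^n}$ and $y_t=O(1/\Lambda)$ on $[0,T]$. Here and in the rest of this step, constants are independent of $T$ and $\Lambda$. Applying (6) again, we get $a(S)y=b(S)u'$ on $[0,T-n]$, where $u'$ retains only the levels of $u$ of size $O(1/\Lambda)$.

Let $P_t=\sum_\omega c_\omega\omega^t$ be the periodic extension of $P^0$. Each $\omega$ and its conjugate are zeros of $b$, hence not of $a$. The sequence $P'_t=\sum_\omega c_\omega\omega^t/a(\bar\omega)$ satisfies $a(S^{-1})P'=P$ and $b(S^{-1})P'=0$. It is $O(1)$, because only finitely many $P$ are possible. Summation by parts gives
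$$
\sum_{t=0}^TP_ty_t=\sum_{t=0}^{T-n}P'_t\,(a(S)y)_t+O(1/\Lambda)=\sum_{t=0}^{T-n}P'_t\,(b(S)u')_t+O(1/\Lambda)=O(1/\Lambda).
$$
However, $P_ty_t\ge1/(Q\Lambda)$ whenever $P_t\ne0$, and this happens at least once in every $3^n$ steps. For $T$ large, this is a contradiction.

*Step 2: the growth rate is exactly $R$.*

Consider a bi-infinite trajectory in $\mathcal D$. Take the supremum of $|u_t|Q^{-|t|}$, over $t\ge0$ if $s=0$ and over $t\in\mathbb Z$ if $s\ge1$. It is positive by observability. If it were finite, we could shift and rescale at a time where half of it is attained, contradicting Step 1.

Thus $\sup_{t\ge0}|u_t|Q^{-t}=\infty$, possibly after reversing time when $s\ge1$. The rest of the proof uses only (Q1) and the local attraction shown in (b), so it also applies to the reversed plant.

Choose $t_0$ such that $|u_t|\le Q^{t-t_0}|u_{t_0}|$ for $0\le t\le t_0$. We can take $|u_{t_0}|Q^{-t_0}$ so large that also
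$$
|CA^tx_0|\le\tfrac14|h|Q^{t-r-t_0}|u_{t_0}|\qquad(t\ge0).
$$
From $y_t=CA^tx_0+\sum_{j=r}^th_ju_{t-j}$ and (Q1), we get
$$
|y_t|\le\tfrac32|h|Q^{t-r-t_0}|u_{t_0}|\quad(0\le t\le t_0+r),\qquad |y_{t_0+r}-hu_{t_0}|\le\tfrac12|hu_{t_0}| .
$$
Put $\varsigma=\operatorname{sign}h$. By (5), $u_{t_0+r}=\varsigma\Lambda u_{t_0}$, and $t_0+r$ has both properties required of $t_0$. By induction, $u_{t_0+jr}=(\varsigma\Lambda)^ju_{t_0}$, and $u_t$ and $x_t$ are $O(R^t)$ for $t\geq0$.

*Step 3: convergence.*

Consider the pointwise limit points, as $j\to\infty$, of the sequences $\big((\varsigma\Lambda)^{-j}x_{t+t_0+jr}\big)_t$. They form a nonempty compact set of bi-infinite trajectories in $\mathcal D$, each of size $O(R^t)$ on all of $\mathbb Z$. This set is invariant under the rescaled shift by $r$, so it contains a recurrent point of that map.

For this recurrent trajectory, $y_t=\sum_{j\ge r}h_ju_{t-j}$. The bounded sequence $v_t=\varsigma^{\lfloor t/r\rfloor}R^{-t}u_t$ takes values in $\pm Q^{\mathbb Z}\cup\{0\}$ and satisfies
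$$
v_{t+r}\in\bar q\Big(|h|v_t+\sum_{j\ge1}\pm h_{r+j}R^{-j}v_{t-j}\Big),
$$
where the signs depend only on $j$ and $t\bmod r$.

Suppose that $v$ is nonconstant on some residue class modulo $r$. Let $m$ be the maximum of $|v_t|$ over all such classes, and take one of them on which $m$ is attained. On this class,
$$
v_{t+r}\in\bar q(|h|v_t+d+d_t'),\qquad|d'_t|\le|h|m/4,
$$
where the constant $d$ collects the contributions of the constant classes. There are two cases.

- If $|d|\le|h|m/4$, then by (5) the sequence stays constant on the class once its modulus is $m$.
- If $|d|>|h|m/4$, then $d+d'_t$ has constant sign, so the sequence is monotone on the class.

In both cases it converges along the class. By recurrence it is constant there, a contradiction.

Hence $u_{t+r}=\varsigma\Lambda u_t$ for all $t$. Since $x_t=\sum_{j\ge1}A^{j-1}Bu_{t-j}$, the recurrent trajectory is a rising orbit. The local attraction shown in (b) now gives (c). $\square$

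We fix such an $L$.

### 3.5 Decaying orbits and absence of spurious cycles

Choose representatives $\xi^\nu$ of the rising orbits of all plants, up to sign and time shift. Choose real numbers $\alpha_\nu$ that are algebraically independent over $F(\kappa)$. For the plant $g_\nu$ to which $\xi^\nu$ belongs, with its data $n$, $r$, $b$ and $\lambda=\lambda_\nu$, define two trajectories:

- the *carrier* $\xi_t=\alpha_\nu\lambda^t$, $t\in\mathbb Z$;
- the *transfer*, with $\xi_t=\xi_t^\nu$ for $t<n$ and $\xi_t=\alpha_\nu\lambda^t$ for $t\ge n$.

The pairs $(y_t,u_t)$ of the transfer are those of the rising orbit for $t<0$, and those of the carrier for $t\ge n$.

Let $\mathcal K$ be the set of all pairs $\pm(y_j,u_j)$, $j\in\mathbb Z$, of the carriers. It is invariant under $\pm Q^{\mathbb Z}$. Let $\mathcal E$ be the finite set of all pairs $\pm(y_j,u_j)$, $0\le j<n$, of the transfers. In both cases we call $(\nu,j)$ the *label* of the point. All coordinates lie in the direct sum of $F_0(\kappa)$-vector spaces
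$$
F(\kappa)\ \oplus\ \bigoplus_{\nu}\bigoplus_{d\in\mathbb Z}F_0(\kappa)\,\alpha_\nu\lambda_\nu^d .
$$
For a point with label $(\nu,j)$ and sign $+$, the definitions give:

> **(★)** No $\alpha_{\nu'}$ with $\nu'\ne\nu$ occurs. The highest term in $u$ is $\alpha_\nu\lambda^{j+n}$. The highest term in $y$ is $b_{n-r}\alpha_\nu\lambda^{j+n-r}$, except for points of $\mathcal E$ with $j<r$, where $y$ is the output $y^\nu_j\in F(\kappa)$ of the rising orbit.

By (★) and Lemma 3(a), every point of $\mathcal K\cup\mathcal E$ has $y\ne0$ and $u/y\notin F_0(\kappa)$. Such a point lies outside $\mathcal D$ and is isolated in the closed set $\mathcal D\cup\mathcal K\cup\mathcal E$. Distinct points of $\mathcal K$ have distinct $y$-coordinates, and so do distinct points of $\mathcal E$. Only finitely many ratios $u/y$ occur in $\mathcal K\cup\mathcal E$, so (4) holds in $\mathcal D\cup\mathcal K\cup\mathcal E$ for every plant.

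In the next two lemmas, the plant $g$ is any element of $\mathcal P$. Its trajectories may visit points designed for other plants.

**Lemma 4.** *Let $D\ge1$ and $E$ be integers.*

(a) *If a trajectory in $\mathcal D\cup\mathcal K$ satisfies $x_{t+D}=Q^Ex_t$ for all $t\in\mathbb Z$ and visits $\mathcal K$, then it is a carrier of $g$, up to sign and time shift.*

(b) *No periodic trajectory in $\mathcal D\cup\mathcal K\cup\mathcal E$ visits $\mathcal K\cup\mathcal E$.*

*Proof.* Equip the space of sequences satisfying $p_{t+D}=Q^Ep_t$ with the inner product
$$
\langle p,p'\rangle=\frac1D\sum_{t=0}^{D-1}Q^{-2Et/D}\,\bar p_tp'_t .
$$
The exponentials $z^t$ with $z^D=Q^E$ form an orthonormal basis. By Lemma 1(b), $a(S)$ is invertible on this space. Thus $y=Hu$, where $H=b(S)a(S)^{-1}$ is diagonal in this basis, with eigenvalues $\hat g(z)$. In the coordinates $p_0,\dots,p_{D-1}$, the entries of $H$ lie in $F(\kappa)$, and in $F_0(\kappa)$ if $E=0$.

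(a) Let $\nu$ occur in a visited label. Put $p_t=\pm\lambda_\nu^j$ when the pair at time $t$ has label $(\nu,j)$ and sign $\pm$, and $p_t=0$ otherwise. Write $p_t=\sum_zc_zz^t$, with $c_z\in F$. Comparing coefficients of $\alpha_\nu$ in $y=Hu$ gives $Hp=\hat g_\nu(\lambda_\nu)p$ on the support of $p$. Taking the inner product with $p$ yields
$$
\sum_{z:\,b(z)\ne0}\frac{|c_z|^2}{f(z)-\kappa}=\frac{\sum_z|c_z|^2}{f_\nu(\lambda_\nu)-\kappa}.
$$
By Lemma 1(a) and nonnegativity of $|c_z|^2$, every $z$ with $c_z\ne0$ satisfies $g(z)=g_\nu(\lambda_\nu)$. Lemma 1(c) gives $g=g_\nu$ and $z=\lambda_\nu$. Thus $p_t=p_0\lambda_\nu^t$ with $p_0\neq0$, and the trajectory is a carrier.

(b) Now $E=0$. Fix a visited $\nu$, and let $j$ be maximal among the visited labels $(\nu,j)$. Put $P_t=\pm1$ at visits to points with this label and sign $\pm$, and $P_t=0$ otherwise. Write $P_t=\sum_zc_zz^t$.

Let $n_\nu$ be the order of $g_\nu$. By (★), the coefficient of $\alpha_\nu\lambda_\nu^{j+n_\nu}$ in $u_t$ is $P_t$, while its coefficient in $y_t$ is zero on the support of $P$. Therefore
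$$
0=\langle P,HP\rangle=\sum_{z:\,b(z)\ne0}\frac{|c_z|^2}{f(z)-\kappa}.
$$
By Lemma 1(a), $c_z=0$ unless $b(z)=0$. Consequently $\langle P,y\rangle=\langle P,Hu\rangle=0$.

On the other hand, $D\langle P,y\rangle$ is a nonempty sum of $y$-coordinates of points with label $(\nu,j)$ and sign $+$. By (★), this sum either has a nonzero highest term or is a positive multiple of $y_j^\nu\neq0$. This is a contradiction. $\square$

**Lemma 5.**

(a) *A trajectory $(x_t)_{t\ge0}$ in $\mathcal D\cup\mathcal K$ either comes arbitrarily close, in relative distance, to rising or falling orbits, or contains arbitrarily long runs of consecutive pairs of a carrier of $g$, up to a common sign.*

(b) *No trajectory $(x_t)_{t\ge0}$ in $\mathcal D\cup\mathcal K\cup\mathcal E$ stays in a compact subset of $\mathbb R^n\setminus\{0\}$.*

*Proof.* (a) Consider the nonzero pointwise limits of sequences $Q^{l_i}x_{t_i+\,\cdot}$ with $t_i\to\infty$, modulo scaling by $Q^{\mathbb Z}$. By (4), they form a nonempty compact shift-invariant set. Let $\Omega$ be a minimal closed invariant subset. If a member of $\Omega$ is in $\mathcal D$, Lemma 3(c) gives the first alternative.

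Otherwise, every member visits $\mathcal K$. Such a visit is an open condition, so by minimality it occurs at infinitely many positive times. Let $F'$ be the countable field generated by $F(\kappa)$ and the $\alpha_\nu$. All inputs of a member $x'$ lie in $F'$, and so do its outputs at these visits. Hence $CA^tx_0'\in F'$ for infinitely many $t$. By Lemma 1(b), the corresponding rows $CA^t$ have rank $n$, so $x_0'\in(F')^n$.

The initial states of members of $\Omega$, modulo $Q^{\mathbb Z}$, thus form a countable compact set. It has an isolated point. By minimality, a member $x'$ starting at that point satisfies $x'_D=Q^Ex'_0$ for arbitrarily large $D$, with $E$ depending on $D$.

Repeating the segment $[0,D)$ with rescaling gives a trajectory as in Lemma 4(a), which visits $\mathcal K$ when $D$ is large. Hence $x'$ follows a carrier for all $t\ge0$. Since points of $\mathcal K$ are isolated, the original trajectory satisfies the second alternative.

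(b) Repeat the argument without rescaling. No member of $\Omega$ is in $\mathcal D$, because such trajectories are unbounded by Lemma 3(c). We therefore obtain a periodic trajectory visiting $\mathcal K\cup\mathcal E$, contrary to Lemma 4(b). $\square$

### 3.6 The feedback and the proof of Proposition 1

Let $w>0$ be small. Let $\Theta=\Lambda^{2N}$, where $N$ is a large multiple of the periods of all the gain sequences from Lemma 2.

A point of $\mathcal E$ can have the same $y$-coordinate as a point of $\mathcal K$. By (★), this happens only when both have the same label $(\nu,j)$, with $r\le j<n$. We separate such points by a small perturbation.

For each $\nu$, take a sequence $\epsilon$ with $\epsilon_t=0$ for $t<n$ and $(a(S)\epsilon)_t=\beta_t(b(S)\epsilon)_t$ for $t\ge n$. The values $\epsilon_n,\dots,\epsilon_{2n-1}$ are free. Choose them so that $(b(S)\epsilon)_j\ne0$ for $r\le j<n$. By Lemma 2, we can take them so small that, for all $t\ge n$, $|(b(S)\epsilon)_t|$ is at most half the modulus of the carrier output. Adding $w\epsilon$ to the transfer gives the *perturbed transfer*, whose pairs we denote by $(y^w_j,u^w_j)$.

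Define the odd function $\psi$ by the following rules, in decreasing order of priority.

1. *Entry windows.* For each perturbed transfer, $0\le j<n$ and $i\in\mathbb Z$, set $\psi(y)=\Theta^iu_j^w$ if $|y-\Theta^iy^w_j|\le\Theta^iw^2$.
2. *Carrier windows.* For each carrier pair $(y_j,u_j)$, set $\psi(y)=u_j+\beta_j(y-y_j)$ if $|y-y_j|\le w|y_j|$, using the gains of that carrier's plant.
3. Outside these windows and their negatives, set $\psi=\Lambda q$.

For $w$ small and $\Theta$ large, windows of the same type are disjoint. Multiplication by $\Theta$ shifts each carrier by a multiple of its gain period, so $\psi$ is self-similar.

Fix a plant and consider *closed-loop trajectories*, those with $u_t\in\bar\psi(y_t)$. They satisfy (4). Until the last step, all constants, including $c_1$, are independent of $w$ and $\Theta$, provided $w$ is small and $\Theta$ is large.

**Step 1: locking.** There is $c_2\in(0,1)$ such that no interval $|y-y_j|\le c_2w|y_j|$ around a carrier output meets an entry window. Indeed, entry windows have relative width $O(w^2)$, and their centres are at relative distance at least a constant times $w$ from all carrier outputs.

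Suppose a trajectory follows rule 2 on consecutive windows of a carrier of its own plant, or of the negative of such a carrier. Its deviation from the carrier evolves by $A+\beta_jBC$. By observability, $n$ such steps bound the initial relative deviation by $O(w)$. By Lemma 2, the relative deviation then decays geometrically for as long as the run lasts.

Hence there is $T_1$ such that, after $T_1$ such steps, the outputs stay in the smaller intervals above and the run continues forever. We then call the trajectory *locked*. If it is locked at time $t'$, then $\|x_t\|=O(\lambda^{t-t'})\|x_{t'}\|$ for $t\geq t'$.

**Step 2: neighbourhoods of rising and falling orbits.** The outputs of these orbits form a finite set modulo $Q^{\mathbb Z}$. By (★) and Lemma 3(a), $\psi$ equals $\Lambda q$ and is constant on a fixed relative neighbourhood of each of them, with the exception of the rising outputs $\pm\Theta^iy_j^\nu$, $0\le j<r$.

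Let $U^+$ and $U^-$ be the open sets of states at relative distance less than $\varepsilon$ from a state of a rising orbit and of a falling orbit, respectively. Here $\varepsilon$ is small and fixed, and $U^-=\emptyset$ if $s=0$.

If $s\ge1$, then $y_{t-1}$ is a linear function of $x_t$, so the attraction argument of Lemma 3(b) can be run backwards. Thus, if $x_t\in U^-$, the trajectory has used the inputs of a falling orbit throughout $[0,t)$. Since $\Lambda^{-1/s}\le\lambda$, we get
$$
x_t\in U^-\ \Longrightarrow\ \|x_{t'}\|=O(\lambda^{t'})\|x_0\|\quad\text{for }0\le t'\le t . \tag{7}
$$

Call $x$ *$M$-far* if $\|x\|\notin[\Theta^i/M,\,M\Theta^i]$ for every $i\in\mathbb Z$. The states $x_t^\nu$ of a rising orbit have norms comparable to $R^t$, and its exceptional outputs occur at the times $2rNi+j$, $0\leq j<r$. Hence there is $M_0$ with the following property.

> Suppose $x_t\in U^+$ is $M_0$-far and $\Theta^{i-1}<\|x_t\|<\Theta^i$. Then the trajectory follows a rising orbit, with geometrically decaying relative error, until that orbit reaches a state $\pm\Theta^ix_0^\nu$. This takes at most $2rN$ steps. The norm stays above a fixed multiple of $\|x_t\|$ on the way, and lies in $[\Theta^i/M_0,\,M_0\Theta^i]$ on arrival.

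**Step 3: two compactness statements.**

(i) *There are $M_1,T_2$ such that a trajectory starting at an $M_1$-far state becomes locked or enters $U^+\cup U^-$ within $T_2$ steps.*

Otherwise, take counterexamples with $w\to0$ and $M_1,T_2,\Theta\to\infty$. Rescale them by powers of $Q$ so that $1\le\|x_0\|\le Q$. By (4), a subsequence converges. The rescaled entry windows tend to $0$ or to infinity, so the limit is a trajectory in $\mathcal D\cup\mathcal K$. It avoids $U^+\cup U^-$. By Lemma 5(a), it contains a run of $T_1$ consecutive pairs of a carrier of the plant. These points are isolated, so the approximating trajectories follow rule 2 on the corresponding windows. They are therefore locked, a contradiction.

(ii) *For each $M$ there is $T_3$ such that, for $w$ small and $\Theta$ large, no trajectory spends $T_3$ consecutive steps in $\{1/M\le\|x\|\le M\}$.*

Otherwise, a limit of counterexamples with $w\to0$ and $T_3,\Theta\to\infty$ would be a trajectory in $\mathcal D\cup\mathcal K\cup\mathcal E$ contradicting Lemma 5(b).

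**Step 4: capture.** Consider first a trajectory that never visits $U^-$. We show that it becomes locked within a time depending only on $\psi$. Each assertion below holds unless locking has already occurred.

Put $M_2=\max\{M_1,c_1^{T_2}M_0\}$. Let $x$ be an $M_2$-far state of the trajectory, with $\Theta^{i-1}<\|x\|<\Theta^i$. By Step 3(i), the trajectory reaches an $M_0$-far state of $U^+$ within $T_2$ steps. By Step 2, its norm then enters $[\Theta^i/M_0,M_0\Theta^i]$. Throughout, the norm stays above $\|x\|/c_3$, for a constant $c_3\geq1$.

After at most $T_2+2rN$ steps and a rescaling by a power of $\Theta$, we may thus assume $1/M_2\le\|x_0\|\le M_2$. Apply the preceding paragraph each time the norm drops below $1/M_2$. It shows that the norm never falls below $1/M_3$, where $M_3=c_1c_3M_2$.

By Step 3(ii) with $M=M_3$, the norm exceeds $M_2$ within $T_3$ steps. Within $T_2$ steps of the first such time, the trajectory is at an $M_0$-far state of $U^+$ with
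$$
1<\|x\|\le c_1^{T_2+1}M_2 .
$$

Now fix $w$. The last bound does not depend on $\Theta$. Therefore, when the rising orbit reaches $\pm\Theta x_0^\nu$, the relative error tends to zero as $\Theta\to\infty$, uniformly over the trajectories considered.

For $\Theta$ large, the first $n+T_1$ steps of the perturbed transfer form a closed-loop trajectory starting at $x_0^\nu$. Its first $n$ outputs are centres of entry windows. The next $T_1$ are interior points of consecutive carrier windows that meet no entry window. So $\psi$ is affine, and independent of $\Theta$, on fixed neighbourhoods of these outputs. For $\Theta$ large enough, our trajectory follows the same windows, scaled by $\pm\Theta$, and becomes locked. Fix such a $\Theta$.

Finally, take an arbitrary closed-loop trajectory. Estimate (7) applies up to its last visit to $U^-$, or forever if there are infinitely many visits. After the last visit, or from the start if there is none, the trajectory locks in bounded time. By (4) and Step 1,
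$$
\|x_t\|\le M\lambda^t\|x_0\|\le M\gamma_g^t\|x_0\| .
$$
The zero state stays at zero because $\bar\psi(0)=\{0\}$. Thus $\varphi(y)=\kappa y+\psi(y)$ satisfies Proposition 1, and the proof of Theorem 1 is complete. $\square$

### 3.7 Consequences

**Corollary 1 (Robustness).** *Let $\rho_\star<\gamma<1$. For a sufficiently long dwell time, the feedback (2) makes system (1) exponentially input-to-state stable with respect to additive state and measurement disturbances: (3) holds with rate $\gamma$.*

*Proof.* This estimate was obtained in Section 3.1. $\square$

In particular, stability does not depend on exact measurements, although the proof uses algebraically independent parameters.

**Corollary 2 (One scalar of memory).** *System (1) is OFS$_m$ if and only if every mode is stabilizable and detectable. In that case it is stabilized, for a sufficiently long dwell time, by a time-invariant mode-independent controller with a one-dimensional state.*

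*Proof.* Necessity was shown in Section 3.1. For sufficiency, append a register $\eta(k+1)=u'(k)$ with output $y'=\eta$. This leaves each $\mu_i$ unchanged. It gives each transfer matrix a pole at $0$, so all $\delta_i$ vanish. Apply Theorem 1 to the augmented system. $\square$

**Corollary 3 (State feedback).** *Every finite family of stabilizable discrete-time pairs $(A_i,B_i)$ of the same dimensions is exponentially stabilized by one common static state feedback of the form (2).*

*Proof.* With $C_i=I$, the output matrix of each minimal part is injective. Then $CA^{-1}B=0$ would force $B=0$, so $\delta_i=0$. $\square$

**Remark 2.** Two features of Theorem 1 cannot be removed.

*Discontinuity.* The plant $g(z)=(z-\frac12)/(z^2-1)$ has $\delta=0$, but no continuous $\varphi$ stabilizes it. Its closed loop is $\xi_{t+2}=\xi_t+\varphi(\xi_{t+1}-\xi_t/2)$. Stability forces $\varphi$ to vanish exactly at $0$. With $y_0=\xi_1-\xi_0/2$, the two-step displacement is
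$$
x_2-x_0=\big(\varphi(y_0),\ \varphi(\xi_0-\xi_1/2+\varphi(y_0))\big).
$$
If $\varphi$ is continuous, the inner term $\varphi(y_0)$ can be removed by a homotopy that creates no new zeros. The fixed-point index of the two-step map at the origin is therefore $-(\deg\varphi)^2\le0$. But an asymptotically stable fixed point of a continuous map has index $1$ (Krasnosel'skii and Zabreiko, 1984).

*Slow switching.* In $\mathbb R^2$, take
$$
(A_1,B_1,C_1)=(2e_2e_1^\top,\,0,\,I),\qquad(A_2,B_2,C_2)=(2e_1e_2^\top,\,I,\,0).
$$
Here $\rho_\star=0$. A mode-dependent controller with memory reads the state in mode 1 and cancels it in mode 2. It reaches zero within three steps under arbitrary switching. A memoryless controller sees $y=0$ in mode 2 and must apply $u=0$, so the alternating signal destabilizes it.

## 4. Conclusion

For finitely many discrete-time linear modes under sufficiently slow switching, we determined exactly when a static Borel output feedback can replace a controller with memory. The only obstruction is a mode whose minimal part has a volume growth factor that is at least one and that memoryless feedback cannot change. Otherwise, no observer, clock or mode estimate is needed, and the infimal decay rate is $\rho_\star$.

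The result concerns existence. Our feedback deliberately amplifies the state before contracting it, and we give no useful bounds on its overshoot, dwell time or disturbance gain. Quantifying these costs, and characterizing the plants that admit a continuous static feedback, are left open.
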